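\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bit}{\{0,1\}}

\title{Asking Twice: An Approximate Revelation Principle\\
for Players with Costly Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The revelation principle can fail in games with costly computation because
telling the truth is expensive. We ask what is left of it when the truth is
cheap. Our players pay for each bit of program and workspace, and can reread
their types but not their coin tosses. The principle still fails: a mediator
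can gain by asking for the type twice, since a liar must then remember his lie.
We show that two reports restore it approximately. Every equilibrium outcome of
every mediator arises from truthful play with two reports, if the price of
memory is doubled and we allow an incentive error equal to the price of
$O(\log N)$ bits, where $N$ is a size parameter of the game and the equilibrium.
Under a standard hardness assumption, some constant-factor increase in the price
is necessary. When types consist of a payoff-relevant label and a long record of
independent samples, we characterize the limiting outcomes exactly, with no
change in price: a statistically feasible lie costs the increase in conditional
entropy. Finally, for polynomially bounded games, mediators, and players, one
report approximately suffices if and only if randomized linear space with linear
advice requires exponential-size circuits.
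\end{abstract}

\section{Introduction}

A witness is called before a judge. With probability $1/2$ he holds a photograph
of the scene, a uniformly random $n$-bit string that he can consult as often as
he likes. Otherwise he holds nothing. He receives \$1 if he is believed, and the
judge wants to believe him just when he has the photograph. According to the
revelation principle \citep{Myerson,Forges}, the judge may as well ask him once
for everything he knows. Then she learns nothing, since a witness with no
photograph can toss coins and read out the results. But suppose that memory costs
the witness $\$1/n$ per bit, and that the judge asks to hear the story again. An
honest witness looks at the photograph a second time. A dishonest one must
reproduce an incompressible string, and the memory for doing so costs as much as
the entire prize.

\citet{HP} introduced \emph{machine games}, in which players choose programs and
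pay for their complexity. They use the cost of memory to explain cooperation,
and they show, by a separate example, that the revelation principle fails when
sending one's whole type is too expensive. The witness exhibits a different
failure, for his truthful program has constant size. This raises a question that,
as far as we know, has not been considered: \emph{if players pay for memory, is
there a canonical mediator that takes the place of the direct one, and what can
it implement?}

Earlier work approaches the issue from two sides. In mechanism design,
\citet{CS} show that direct truthful mechanisms can be a poor choice when
computation or communication is limited. \citet{GL}, \citet{KC}, and \citet{DS}
study mechanisms when the set of possible lies, or their cost, is given as part
of the model. Closest to our example is the work of \citet{Jehiel}, who analyzes
repeated questioning in cheap-talk games where a liar, by assumption, forgets his
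lie. Our players may buy as much memory as they wish and use it in any way, and
we compare repeated questioning with \emph{all} mediators. In complexity theory,
\citet{GrL} study when a randomized small-space algorithm can reproduce its
output. They observe that an algorithm that prints the same answer twice with
high probability can print it many times. That observation is the starting point
for our first theorem.

We have three main results. First, two reports are approximately without loss of
generality. Any equilibrium outcome at price $\alpha$ per bit is obtained by a
mediator that asks each player for his type twice and then recommends an action.
Truthful play is an equilibrium at price $2\alpha$, up to an error of
$O(\alpha\log N)$. Here $N$ bounds $1/\alpha$, the length of a type, the number of
actions, and the memory and the logarithm of the running time of the original
machines. If linear space requires exponential-size circuits, the factor $2$
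cannot be brought arbitrarily close to $1$, because a third report can make a lie
dearer by a constant factor.

Second, we compute the price of a lie. Suppose that each player has one of
finitely many payoff-relevant labels, together with $n$ samples that are
independent, given the labels, of each other and of the other players' samples.
The mediator may hold evidence correlated with them. As $n$ grows, with memory
priced at $\alpha/n$ per bit, the outcomes of arbitrary mediators are described
exactly by finitely many linear inequalities, and two reports achieve all of
them. One label can imitate another only if it is at least as informative about
the mediator's evidence, and the memory needed per sample is the increase, if
any, in conditional entropy. Thus details that affect nobody's payoff can serve
as evidence.

Third, we consider polynomially bounded games, mediators, and players. For these,
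the ordinary one-report principle holds, up to the price of logarithmically many
bits and polynomial slack in the bounds on deviations, if and only if randomized
linear space with linear advice requires exponential-size circuits. In particular,
this form of the revelation principle implies $\mathrm{P}=\mathrm{BPP}$.

\paragraph{Paper Outline}
Section~\ref{sec:model} gives the model. The three results are proved in
Sections~\ref{sec:twice}, \ref{sec:price}, and~\ref{sec:once}, and
Section~\ref{sec:conc} lists some open problems.

\section{Mediated Games with Costly Memory}\label{sec:model}

\subsection{Machines and Memory}

A game $G$ has players $1,\dots,m$ and a prior on type profiles
$\vec t=(t_0,t_1,\dots,t_m)$, where $t_0$ is nature's type. Types are bit strings
of a fixed length. Player $i$ has a finite set $A_i$ of actions and a payoff
$u_i(\vec t,\vec a)\in[0,1]$.

Each player chooses a \emph{machine}. This is a probabilistic interactive Turing
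machine with a read-only tape for its type, a read-only tape for a hardwired
string, and two binary work tapes of fixed length. Outgoing messages are
write-only. Incoming messages and coin tosses can be read only once. This is the
usual convention for small-space computation, and it matters here: a coin tape
that could be reread would store a fabricated story for free. The \emph{memory}
$\mem(M)$ of $M$ is the number of bits in its description, including the hardwired
string, plus the number of its work cells. Time is not charged.

A \emph{snapshot} is a machine together with a configuration, that is, a state,
head positions, and contents of the work tapes. We use two standard facts. Suppose
that types have length at most $N$.
\begin{itemize}
\item Machines of memory at most $s$ have at most $2^s\,\mathrm{poly}(N,s)$
snapshots in all.
\item A fixed routine can simulate a constant number of such machines using their
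descriptions, one copy of the work tapes for each of the constantly many
configurations that it holds, and $O(\log(N+s))$ further bits.
\end{itemize}
Logarithms are to base $2$, and distances between distributions are in total
variation.

\subsection{Mediators and Equilibrium}

A \emph{mediator} $\F$ is a machine that sees $t_0$ and is not charged. There is a
bounded number of stages. In each, every player sends $\F$ a message, and $\F$
answers each player privately. At the end, every player outputs the number of an
action; a malformed output counts as the first action. Machines must finish each
turn with probability $1$, for every type string and message history. The
\emph{outcome} of a profile $\vec M$ is the joint distribution of types and
actions, and $V_i(\vec M)$ is the expectation of $u_i$ under it.

\begin{dfn}[Equilibrium at a price]
A profile $\vec M$ is an \emph{$\epsilon$-equilibrium of $(G,\F)$ at price
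$\alpha>0$} if, for all players $i$ and machines $D$,
\[
V_i(D,\vec M_{-i})-\alpha\,\mem(D)\le V_i(\vec M)-\alpha\,\mem(M_i)+\epsilon .
\]
\end{dfn}

This is the equilibrium notion of \citet{HP}, with $\mem$ as the complexity
function.

An \emph{$r$-report mediator} collects $r$ messages from each player in successive
stages, cutting or padding each to the length of a type. It is silent until it has
them all, and then recommends an action to each player. The \emph{truthful}
machine sends its type $r$ times and outputs the recommendation. For fixed $r$,
its memory is an absolute constant.

Suppose that a machine has sent the report $X$ and is in snapshot $c$. Let $q_c$
be the distribution of its next report $X'$; we suppress the dependence on its
type. Given the type and $c$, the reports $X$ and $X'$ are independent. Hence, for
every $\delta>0$,
\begin{equation}\label{eq:repeat}
\Pr[X'=X\text{ and }q_c(X)<\delta]\le\delta .
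\end{equation}
Since at most $1/\delta$ strings have $q_c(x)\ge\delta$, a snapshot can repeat only
a few stories.

\begin{example}[The witness game]\label{ex:witness}
With probability $1/2$ the witness is \emph{informed}, and his type is $(1,x)$ for
a uniform $x\in\bit^n$. Otherwise he is \emph{blank}, and his type is $(0,0^n)$.
The judge and nature have constant types. The judge chooses whether to believe
him. He gets $1$ if believed; she gets $1$ if she believes an informed witness or
disbelieves a blank one. All other payoffs are $0$. With any one-report mediator,
a machine of constant memory imitates the informed witness perfectly, by sending
a $1$ and then a fresh coin for each remaining cell of its type. \qed
\end{example}

\section{A Revelation Principle with Two Reports}\label{sec:twice}

The classical proof of the revelation principle turns a lie to the direct mediator
into a deviation in the original game: choose the false type, then run the
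equilibrium machine on it. With costly memory this breaks down. The equilibrium
machine may read its type many times, and the liar may be able to produce the false
type only once.

\citet[Lemma 3.2]{GrL} reproduce an output by restarting from the configuration
between its two copies. We do the same, but there are two further difficulties. A
deviating player may contradict himself with any probability, without knowing
whether he has done so. He may also keep private information about his reports and
use it when he acts. We deal with both by conditioning on fingerprints of the
reports.

Call an integer $N\ge2$ a \emph{size bound} for $(G,\F,\vec M,\alpha)$ if it is at
least $1/\alpha$, the length of a type, each $|A_i|$, and each $\mem(M_i)$, and if,
whatever strings are supplied as types, each $M_i$ finishes the interaction within
$2^N$ steps with probability at least $1-1/N$.

\begin{thm}\label{thm:twice}
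Let $\vec M$ be an $\epsilon$-equilibrium of $(G,\F)$ at price $\alpha$, with size
bound $N$. There is a two-report mediator for which truthful play has the same
outcome and is an $(\epsilon+O(\alpha\log N))$-equilibrium at price $2\alpha$. The
implied constant is absolute.
\end{thm}

\begin{proof}
The new mediator $\F_2$ defines the \emph{effective report} of a player to be his
common report if the two agree, and the all-zero string $\mathbf 0$ otherwise. It
simulates $\F$ with each $M_j$ running on player $j$'s effective report, and
recommends the resulting actions. Truthful play clearly has the original outcome.

Fix a deviation $D$ by player $i$ against $\F_2$, and let $V$ be its expected
payoff before costs. We may assume that $\mem(D)\le N$, since otherwise $D$ costs
more than $2$. We construct a deviation $D'$ against $\F$ and $\vec M_{-i}$ whose
outcome is within $O(1/N)$ of the outcome of $D$, and such that
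\[
\mem(D')\le\mem(M_i)+2\,\mem(D)+O(\log N).
\]
This suffices. Since $1/N\le\alpha$, the equilibrium condition for $D'$ gives
\[
V-2\alpha\,\mem(D)\le V_i(\vec M)+\epsilon+O(\alpha\log N),
\]
and truthful play yields $V_i(\vec M)-O(\alpha)$ after costs.

Let $h(x)=\sum_j x_j\xi^j$, where $\xi$ is uniform in a prime field of size between
$N^3$ and $2N^3$. This fingerprint can be computed with $O(\log N)$ bits as $x$
goes by, and two distinct reports collide with probability at most $N^{-2}$. The
machine $D'$ does the following.
\begin{enumerate}
\item It chooses $h$ and privately simulates the two reports $X,X'$ of $D$. It keeps
the snapshot $c$ between them and the values $v=h(X)$ and $v'=h(X')$. From now on,
a \emph{trial} consists of rerunning $D$'s second turn from $c$, with fresh coins,
until the report has fingerprint $v'$.
\item It runs $M_i$ against $\F$. Whenever $M_i$ reads bit $j$ of its type, $D'$
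answers $0$ if $v\ne v'$. Otherwise it answers with the majority of the $j$th bits
of the reports in $16N$ new trials.
\item When $M_i$ outputs $a_i$, it stores $a_i$ and performs one more trial. It
gives that copy of $D$ the recommendation $a_i$ and outputs the action of that copy.
\end{enumerate}
At each simulated step of $M_i$, the machine also gives up with probability
$2^{-2N}$, after which it is silent and plays the first action. Thus it finishes
each turn with probability $1$, even if inconsistent answers make $M_i$ loop. It
holds one configuration of $M_i$ and two of $D$, which gives the memory bound.

Let $c'$ be the snapshot of $D$ after $X'$, and let $J=(\vec t,h,c,v,v')$. Call a
string \emph{dominant} if its probability under $q_c$, conditioned on fingerprint
$v'$, is at least $3/4$. Let $\widehat X$ be the dominant string if $v=v'$ and there
is one, and $\mathbf 0$ otherwise. Then $\widehat X$ is a function of $J$.

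Call the run \emph{bad} if either $X\ne X'$ and $v=v'$, or $X=X'$ and $X$ is not
dominant. The first event has probability at most $N^{-2}$. For the second,
\eqref{eq:repeat} lets us assume that $q_c(X)\ge1/N$, at a cost of $1/N$. The
function $h$ is independent of $(\vec t,c,X,X')$, so the expected $q_c$-mass of the
other strings that collide with $X$ is at most $N^{-2}$. This mass exceeds $1/(3N)$
with probability at most $3/N$, and if it does not, $X$ is dominant. So a run is bad
with probability at most $5/N$. In every other run, $\widehat X$ is the effective
report.

Consider the ideal experiment in which $D$ plays against $\F_2$, but $\F_2$ uses
$\widehat X$ as player $i$'s effective report. Its outcome is within $5/N$ of the
outcome of $D$. Given $J$, the recommendations in this experiment are independent
of $c'$. Moreover, $X$ is independent of $(X',c')$ given $(\vec t,h,c)$, so the
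distribution of $c'$ given $J$ is exactly that of the snapshot at the end of a
trial. The ideal experiment therefore has the outcome that $D'$ would have if it
never gave up and always answered with the bits of $\widehat X$.

Except with probability $5/N$, either $v\neq v'$ or there is a dominant string. In
that case, by Hoeffding's inequality, each answer is wrong with probability at most
$e^{-2N}$. On type $\widehat X$, the machine $M_i$ takes more than $2^N$ steps with
probability at most $1/N$. A union bound over its first $2^N$ steps shows that the
outcome of $D'$ is within $O(1/N)$ of the ideal one.
\end{proof}

The mediator $\F_2$ does not depend on the payoffs or the price, and it runs in
polynomial time if $\F$ and $\vec M$ do.

Why should the price change? During his last report, a liar can erase the part of
the story that he has finished and compute in the space that it occupied. A third
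report takes this option away. To turn this into a proof, we assume the following.

\begin{quote}
(H) There are an integer $K$, a constant $\delta>0$, and functions
$w_k:\bit^{k^2}\to\bit^k$, computed by one deterministic algorithm in $Kk$ bits of
workspace, such that, for all large $k$, no circuit of size $2^{\delta k}$ computes
$w_k$ on more than a $2^{-\delta k}$ fraction of its inputs.
\end{quote}
This follows from the standard assumption that some language in deterministic
linear space needs circuits of size $2^{\Omega(k)}$ at all large lengths $k$, by the
hardness amplification of \citet{STV} and the direct-product lemma of \citet{GNW}.
The next proof borrows from \citet{Catalytic} the idea that a machine whose memory
is almost full of data that it must preserve can visit only a few configurations.

\begin{prop}\label{prop:three}
If (H) holds, there is a $\beta>1$ such that Theorem~\ref{thm:twice} is false with
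$\beta\alpha$ in place of $2\alpha$.
\end{prop}

\begin{proof}
Modify the witness game as follows. Nature's type is a uniform $z\in\bit^{k^2}$. The
blank type is $(0,z,0\cdots0)$, and the informed type is $(1,z,r_1,w_k(z),r_2)$,
where $r_1,r_2\in\bit^{Kk}$ are uniform and independent.

With two reports, the blank witness can imitate the informed one perfectly with
memory $2Kk+O(\log k)$. He uses two registers of $Kk$ bits. In the first report, he
draws $r_1$ into the first register, computes $w_k(z)$ using the second, and then
draws $r_2$ into the second. In the second report, he sends $r_1$, computes $w_k(z)$
using the first register, and sends $r_2$.

Fix a small $\gamma>0$, and let $s=(2K+\gamma)k$ and $B=2^{2\gamma k}$. We give a
three-report mediator that believes the informed witness with probability $1-o(1)$,
and believes a blank witness of memory at most $s$ with probability $o(1)$.

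Fix $z$, and consider machines of memory at most $s$ running on the blank type. Add
to each snapshot the turn number, the number of bits of the current report sent so
far, and the last such bit. There are still $2^s\,\mathrm{poly}(k)$ snapshots. For a
snapshot $c$ in the second turn, let $L(c)$ consist of the strings that, starting
from $c$, have probability at least $1/k$ of being the third report. Thus
$|L(c)|\le k$. Call a snapshot at the start of the second turn \emph{fast} if, with
probability at least $1/k$, that turn visits at most $B$ distinct snapshots and
reports $w_k(z)$ correctly. Call a machine \emph{slow at $z$} if at most a $1/B$
fraction of its possible starting snapshots for that turn are fast. Blacklist
\begin{enumerate}
\item[(i)] every string that is in $L(c)$ for more than $B$ snapshots $c$, and
\item[(ii)] every string in $L(c)$, for every fast snapshot $c$ of a machine that is
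slow at $z$.
\end{enumerate}
The blacklist has at most $2^s\,\mathrm{poly}(k)/B=o(2^{2Kk})$ members. The mediator
recommends belief if the three reports agree, have the form of an informed type for
$z$, and are not blacklisted. The informed witness passes with probability $1-o(1)$.

We claim that each machine $D$ of memory at most $s$ is slow at all but an $o(1)$
fraction of the $z$, uniformly in $D$. A randomized circuit can choose a starting
snapshot at random and simulate the second turn in jumps. In each jump, it solves a
linear system on the snapshots visited so far to find the distribution of the next
\emph{new} snapshot, and samples from it. Sending a bit always leads to a new
snapshot, so the circuit sees the whole report. With $B$ jumps it has size
$\mathrm{poly}(B,k)\le2^{\delta k}$, if $\gamma$ is small. From a fast snapshot it
finds $w_k(z)$ with probability $\Omega(1/k)$. By (H), the expected fraction of fast
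snapshots is $O(k2^{-\delta k})$. Taking $2\gamma<\delta$, the claim follows from
Markov's inequality.

Now let $D$ be slow at $z$, and let $X$ be its first report. The probability that the
second turn visits a snapshot $c$ with $X\notin L(c)$, and yet the third report is
$X$, is at most $1/k$; to see this, stop at the first such $c$. Suppose that $D$ is
believed and this does not happen. By (i), the second turn visits at most $B$
snapshots, and it reports $w_k(z)$ correctly. By (ii), its starting snapshot is not
fast. This too has probability at most $1/k$, as required.

At price $\alpha=1/(2s)$, truthful play with this mediator is an $o(1)$-equilibrium.
The judge is almost always right, a witness with memory at most $s$ gains $o(1)$, and
a witness with more memory gains at most $1/2+o(1)$ and pays at least $1/2$. There is
a size bound $N=\mathrm{poly}(k)$, so $\alpha\log N=o(1)$. But against any two-report
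mediator with the same outcome, imitation gains $1/2-o(1)$, and at price
$\beta\alpha$ it costs $\beta K/(2K+\gamma)+o(1)$. The net gain is bounded away from
$0$ if $\beta<1+\gamma/(2K)$.
\end{proof}

\section{The Price of a Lie}\label{sec:price}

We now turn to a class of games in which the attainable outcomes can be found
exactly. Player $i$ has a finite set $\Theta_i$ of \emph{labels}. There is a prior
$\pi$ on label profiles $\theta$, and payoffs $u_i(\theta,\vec a)$ depend only on
labels and actions. For each $\tau\in\Theta_i$ there is a distribution $P_\tau$ on a
finite set $\mathcal X_i\times\mathcal Y_i$, whose marginal on $\mathcal Y_i$ does not
depend on $\tau$.

In the \emph{record game} $G_n$, nature draws $\theta$ from $\pi$. Then, independently
for each $i$, it draws $n$ independent pairs from $P_{\theta_i}$. Player $i$'s type
consists of $\theta_i$ and the sequence of first coordinates, his \emph{record}. The
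sequences of second coordinates form nature's type, the mediator's \emph{evidence}.
The evidence by itself reveals nothing about $\theta$, and it is absent if
$|\mathcal Y_i|=1$ for all $i$.

Fix $\alpha>0$. A distribution $\nu$ on labels and actions is \emph{implementable} if
there are mediators $\F_n$ and $o(1)$-equilibria of $(G_n,\F_n)$ at price $\alpha/n$
whose distributions on labels and actions converge to $\nu$.

Let $H(\tau)$ be the conditional entropy $H(X\mid Y)$ for $(X,Y)\sim P_\tau$. Following
\citet{Blackwell}, write $\tau\succeq\rho$ if there is a stochastic matrix $W$ with
$P_\rho(x,y)=\sum_zP_\tau(z,y)W(x\mid z)$. Define two costs of claiming the label
$\rho$ when the truth is $\tau$:
\[
\ell_1(\tau,\rho)=\begin{cases}0&\text{if }\tau\succeq\rho,\\
\infty&\text{otherwise,}\end{cases}
\qquad
\ell_2(\tau,\rho)=\begin{cases}\max\{0,H(\rho)-H(\tau)\}&\text{if }\tau\succeq\rho,\\
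\infty&\text{otherwise.}\end{cases}
\]
We add a claim $\bot$, which stands for a rejected report and costs $0$ in both cases.

\begin{dfn}[Compatible rules]
A \emph{rule} $\mu$ assigns a distribution on action profiles to each element of
$\prod_i(\Theta_i\cup\{\bot\})$. It \emph{induces} the distribution
$\pi(\theta)\mu(\theta)(\vec a)$. Given maps $\phi:\Theta_i\to\Theta_i\cup\{\bot\}$ and
$\psi:\Theta_i\times A_i\to A_i$, let $v_i(\phi,\psi)$ be the expectation of
$u_i(\theta,(\psi(\theta_i,a_i),\vec a_{-i}))$ when $\theta\sim\pi$ and
$\vec a\sim\mu(\phi(\theta_i),\theta_{-i})$. Let $v_i$ be its value under honesty and
obedience. The rule is \emph{$\ell$-compatible} if, for all $i$, $\phi$, and $\psi$,
\begin{equation}\label{eq:ic}
v_i(\phi,\psi)-v_i\le\alpha\max_{\tau\in\Theta_i}\ell(\tau,\phi(\tau)).
\end{equation}
\end{dfn}

The maximum appears because a player buys his machine before he learns his label.

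\begin{thm}\label{thm:price}
For record games, the following are equivalent:
\begin{enumerate}
\item[(a)] $\nu$ is implementable;
\item[(b)] $\nu$ is implementable by truthful play with two-report mediators;
\item[(c)] $\nu$ is induced by an $\ell_2$-compatible rule.
\end{enumerate}
Moreover, $\nu$ is implementable by truthful play with one-report mediators if and only
if it is induced by an $\ell_1$-compatible rule.
\end{thm}

\begin{example}[The witness again]
In Example~\ref{ex:witness}, the informed label has entropy $1$ and the blank label has
entropy $0$. With one report, both must be believed equally often in the limit. With
two, the judge can be right with probability tending to $1$ when $\alpha\ge1/2$. When
$\alpha<1/2$, no method of interrogation achieves this. \qed
\end{example}

\begin{example}[Feigning ignorance]
Let the evidence be uniform bits. An insider's record is equal to the evidence, while in
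an outsider's record each bit is flipped with probability $p\in(0,1/2]$. The insider is
better informed, so with one report he can pose as an outsider at negligible cost. With
two, he needs $p\log\frac1p+(1-p)\log\frac1{1-p}$ bits per sample, because he must make
the same mistakes both times. \qed
\end{example}

To show that no mediator can charge more than $\ell_2$, we need an economical forgery.
Storing all the coins used by $W$ would be wasteful. Instead, the liar hashes his own
record to obtain most of them. The use of the input as a source of coins appears in the
work of \citet{GW}, and the calculation is a variant of the leftover hash lemma
\citep{ILL}. \citet{SV} study the related problem of simulating a channel with few coins.

\begin{lemma}\label{lem:forge}
Suppose that $\lambda>\ell_2(\tau,\rho)$. For each $n$ there is a function $g(z,r)$ of a
record $z$ and a seed $r$ of $\lambda n+o(n)$ bits such that, for $(Z,Y)\sim P_\tau^n$ and
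uniform $r$, the distribution of $(g(Z,r),Y)$ is within $o(1)$ of $P_\rho^n$. Given access
to $z$ and $r$, each symbol of $g(z,r)$ can be computed with memory $o(n)$.
\end{lemma}

\begin{proof}
Let $W$ witness $\tau\succeq\rho$. Round it to a stochastic matrix $W'$ that can be
sampled with $b=\lceil2\log n\rceil$ coins. Let $k=\lceil\sqrt n\,\rceil$, and consider a
block $z$ of $k$ symbols. Given a seed $\sigma$ of $\lceil\lambda k\rceil$ bits, apply $W'$
to each symbol of $z$, taking the $kb$ coins to be $h(z,\sigma)$. Here $h$ comes from a
pairwise independent family with uniform values; affine Toeplitz maps give such a family
with descriptions of $O(k\log n)$ bits. Averaged over $h$, the output and the evidence for
the block are within $O(k/n^2)$ of $P_\rho^k$.

Choose $\gamma>0$ with $\lambda+H(\tau)-H(\rho)\ge4\gamma$. For a block $y$ of evidence, let
\[
S_y=\{z:P_\tau^k(z\mid y)\le2^{-k(H(\tau)-\gamma)}\},\qquad
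S'_y=\{x:P_\rho^k(x\mid y)\ge2^{-k(H(\rho)+\gamma)}\}.
\]
By Hoeffding's inequality, the probability, averaged over $h$, that the input is outside
$S_Y$ or the output is outside $S'_Y$ is $e^{-\Omega(k)}+O(k/n^2)$. Let $p_h(x\mid y)$ be
the probability, given $y$, that the input is in $S_y$ and the output is $x$. As a function
of $h$, this is a weighted sum of pairwise independent indicators, with weights at most
$\omega=2^{-k(H(\tau)-\gamma+\lambda)}$. Its variance is thus at most
$\omega\,\E_hp_h(x\mid y)$. By the Cauchy--Schwarz inequality,
\[
\E_h\sum_{x\in S'_y}\bigl|p_h(x\mid y)-\E_hp_h(x\mid y)\bigr|
\le\sqrt{\omega|S'_y|}\le2^{-\gamma k}.
\]
Hence, for some fixed $h$, the output and the evidence are within
$e^{-\Omega(k)}+O(k/n^2)$ of $P_\rho^k$.

Hardwire this $h$ and apply it to every full block, with independent seeds. For the fewer
than $k$ remaining symbols, store the coins of $W'$ in the seed. The errors sum to $o(1)$,
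the seed has $\lambda n+O(\sqrt n\log n)$ bits, and a block is processed with memory
$O(\sqrt n\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Clearly (b) implies (a).

\emph{(a) implies (c).} Let $\F_n$ and $\vec M^n$ implement $\nu$. These machines have
memory $O(n)$, since otherwise a constant machine would be a profitable deviation. For a
profile $\rho$ of claims, let $\mu_n(\rho)$ be the distribution of actions in the following
run of $\F_n$ and $\vec M^n$. If $\rho_j\in\Theta_j$, player $j$ has label $\rho_j$, and his
record and its evidence are drawn from $P_{\rho_j}^n$. If $\rho_j=\bot$, his machine runs on
the all-zero string, and the evidence is drawn from its fixed marginal. Pass to a
subsequence on which $\mu_n$ converges to a rule $\mu$. This rule induces $\nu$.

Fix $i$, $\phi$, $\psi$, and a finite $\lambda>\max_\tau\ell_2(\tau,\phi(\tau))$. Consider
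the following deviation. On label $\tau$, it draws and stores a seed, and runs $M_i^n$ on the
label $\phi(\tau)$ and the record forged by Lemma~\ref{lem:forge}, recomputing each symbol
when it is needed. If $\phi(\tau)=\bot$, it uses the all-zero string instead. Finally, it
applies $\psi$ to the action. Its payoff tends to $v_i(\phi,\psi)$, and its memory is at most
$\mem(M_i^n)+\lambda n+o(n)$. Therefore $v_i(\phi,\psi)-v_i\le\alpha\lambda$. Letting
$\lambda$ decrease gives \eqref{eq:ic}.

\emph{(c) implies (b).} Let $\mu$ be $\ell_2$-compatible, and let $\eta=n^{-1/3}$. Fix a
player $i$, a label $\rho$, and evidence $y$. Let $B_\rho(y)$ be the set of records $x$ for
which there exist
\begin{itemize}
\item a label $\tau$ and a record $z$ with $P_\tau^n(z\mid y)\ge2^{-n(H(\tau)+\eta)}$, and
\item a snapshot of a machine of memory at most $n(H(\rho)-H(\tau)-3\eta)$ from which, on
type $(\tau,z)$, the next report is $(\rho,x)$ with probability at least $1/n$.
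\end{itemize}
Counting records, snapshots, and likely reports gives
$|B_\rho(y)|\le2^{n(H(\rho)-2\eta)}\,\mathrm{poly}(n)$.

The mediator credits player $i$ with the claim $\rho$ if both of his reports are $(\rho,x)$,
the empirical distribution of $(x,y)$ is within $\eta$ of $P_\rho$, and
$x\notin B_\rho(y)$. Otherwise it credits him with $\bot$. It draws the recommendations by
applying $\mu$ to the credited claims, rounding probabilities to within $1/n$. For each $n$
this is a finite table, and hence a machine.

A truthful player is credited with his label with probability $1-o(1)$. Indeed, by
Chebyshev's inequality, with probability $1-o(1)$ he passes the empirical test and his record
satisfies $P_\rho^n(x\mid y)\le2^{-n(H(\rho)-\eta)}$. The records in $B_\rho(y)$ that satisfy
this inequality have total probability at most $2^{-\eta n}\,\mathrm{poly}(n)$.

Now let player $i$ use a machine $D$ of memory $s$. We show that if
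$\ell_2(\tau,\rho)>s/n+3\eta$, then on label $\tau$ he is credited with $\rho$ with
probability $o(1)$, uniformly in $D$.

First suppose that $\tau\not\succeq\rho$. Given his true record $z$ and his reported record
$x$, the symbols $y_j$ of the evidence are independent, with distributions
$P_\tau(\cdot\mid z_j)$. So, with probability $1-o(1)$, the empirical distribution of $(x,y)$
is within $o(1)$ of a distribution obtained from $P_\tau$ by a stochastic matrix, namely, the
empirical distribution of $x_j$ given $z_j$. The distributions obtainable in this way form a
compact set that does not contain $P_\rho$, so he fails the empirical test.

Next suppose that $\tau\succeq\rho$. Then $s<n(H(\rho)-H(\tau)-3\eta)$. With probability
$1-o(1)$, his record satisfies $P_\tau^n(z\mid y)\ge2^{-n(H(\tau)+\eta)}$. In that case,
$x\notin B_\rho(y)$ implies $q_c((\rho,x))<1/n$, where $c$ is his snapshot between the reports.
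By \eqref{eq:repeat}, he repeats such a report with probability at most $1/n$.

Given $\theta_i$, the record, the evidence about player $i$, and the coins of $D$ are
independent of $\theta_{-i}$. Together they determine the credited claim and a map from
recommendations to actions. Thus the payoff of $D$ is at most $o(1)$ more than the largest
$v_i(\phi,\psi)$ with $\max_\tau\ell_2(\tau,\phi(\tau))\le s/n+3\eta$. By \eqref{eq:ic}, it
gains at most $\alpha s/n+o(1)$, and it costs $\alpha s/n$. This proves (b).

\emph{One report.} For necessity, define $\mu$ as before. The truthful machine now sends its
record only once, so the deviation can apply $W'$ with fresh coins as it goes, using memory
$O(\log n)$. This gives \eqref{eq:ic} for $\ell_1$. For sufficiency, use the mediator above
with only the empirical test. A claim with $\ell_1=\infty$ is credited with probability
$o(1)$, and the other claims gain nothing.
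\end{proof}

\section{When One Report Suffices}\label{sec:once}

The mediators in Theorem~\ref{thm:price} use enormous blacklists. Against an efficient
mediator, the blank witness might instead tell a pseudorandom story and remember only its
seed. We show that the one-report principle for efficient games holds exactly when suitable
hard functions exist.

Call a machine \emph{$N$-bounded} if its memory and its worst-case total running time are at
most $N$. Call $(G,\F,\vec M)$ \emph{$N$-efficient} if $\F$ and the $M_i$ are $N$-bounded; the
number of players, the length of a type, and each $|A_i|$ are at most $N$; and circuits of size
$N$ sample the prior and compute the payoffs. We need the following generator.

\begin{thm}[\citealp{IW,KvM}]\label{thm:prg}
For every $\delta>0$ there are a constant $K_0$ and a deterministic algorithm with the following
property. Given a sufficiently large $S$, access to a function $f:\bit^k\to\bit$ with
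$k=\lceil K_0\log S\rceil$, and a seed of $O(\log S)$ bits, the algorithm computes any requested
bit of an $S$-bit string in space $O(\log S)$ and time $S^{O(1)}$. If $f$ has no circuit of size
$2^{\delta k}$, then no circuit of size $S$ distinguishes this string, for a uniform seed, from a
uniform string with advantage more than $1/S$.
\end{thm}

\begin{thm}\label{thm:once}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a $K\ge1$ such that the following holds for all $N\ge2$ and
$\alpha,\epsilon>0$. If $(G,\F,\vec M)$ is $N$-efficient and $\vec M$ is an
$\epsilon$-equilibrium at price $\alpha$ against $N^K$-bounded deviations, then truthful play
with some one-report mediator has the same outcome and is an
$(\epsilon+1/N+K\alpha\log N)$-equilibrium at price $\alpha$ against $N$-bounded deviations.
\item[(b)] There is a $\delta>0$ such that, for every large $k$, some function
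$f:\bit^k\to\bit$ with no circuit of size $2^{\delta k}$ is computed with error at most $1/3$ by
a machine of memory $O(k)$ and running time $2^{O(k)}$.
\end{enumerate}
\end{thm}

The machine in (b) may depend on $k$, so (b) concerns randomized linear space with linear advice.
In deriving it from (a), we use the standard passage from hitting sets to hard functions
\citep[see, e.g.,][]{ISW}, and choose a threshold away from all relevant probabilities, as
\citet{GrL} do.

\begin{proof}
\emph{(b) implies (a).} Let $\F_1$ simulate $\F$ and $\vec M$ on the reported types and recommend
the resulting actions. Let $D$ be an $N$-bounded deviation by player $i$ against $\F_1$, with
payoff $V$ before costs. Its expected payoff when its coins are fixed to $r\in\bit^N$ is the
acceptance probability of a randomized circuit of size $N^{O(1)}$ on input $r$. Apply
Theorem~\ref{thm:prg} with a large enough $S=N^{O(1)}$. By averaging, for some seed $\sigma$, the
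machine $D$ earns at least $V-1/(2N)$ when it uses the coins generated from $\sigma$.

Let $D'$ have $\sigma$ and the machine for $f$ hardwired. It runs $M_i$ against $\F$, and answers
each access to the type by rerunning the report of $D$ with the generated coins. When $M_i$
outputs $a_i$, it reruns $D$ once more, with recommendation $a_i$, and outputs the action of $D$.
It evaluates $f$ by majority vote, so that all $N^{O(1)}$ evaluations are correct except with
probability $1/(2N)$. With a clock, $D'$ is $N^{O(1)}$-bounded. It earns at least $V-1/N$, and
\[
\mem(D')\le\mem(M_i)+\mem(D)+O(\log N).
\]
The equilibrium condition for $D'$ now gives (a), for a large enough $K$.

\emph{(a) implies (b).} Let $n$ be large, and let $T$ be any circuit of size at most $n^2$ that
accepts at least a $31/32$ fraction of $\bit^n$. In the witness game, let $\F_T$ be the two-report
mediator that recommends belief if both reports are the same $(1,x)$ and $T(x)=1$. With truthful
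machines, this is $N$-efficient for some $N=n^{O(1)}$ that does not depend on $T$. Take
$\epsilon=1/16$ and $\alpha=1/(16K\log N)$.

Against any one-report mediator with the same outcome, the constant-memory machine of
Example~\ref{ex:witness} gains at least $31/64-O(\alpha)$. This exceeds $1/8+1/N$, the error
allowed in (a). Hence some $N^K$-bounded deviation $D$ against $\F_T$ has net gain more than
$1/16$. It is not a deviation by the judge, for whom obedience is optimal and costs only
$O(\alpha)$. So it is a deviation by the witness. It has memory at most $1/\alpha+O(1)$, and it
gains more than $1/32$ before costs. The informed types contribute at most $1/64$ to this gain, so
the blank type is believed with probability more than $1/32$. Conditioning on the snapshot between
the reports, we conclude that
\begin{equation}\label{eq:hit}
q_c((1,x))\ge1/32\quad\text{for some snapshot $c$ of $D$ and some $x$ with $T(x)=1$.}
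\end{equation}

The machines of memory at most $1/\alpha+O(1)$ have at most $n^d$ snapshots, for a constant $d$.
Given a large $k$, take $n=\lfloor2^{k/(d+1)}\rfloor$. For each of these snapshots $c$ and each
$u\in\bit^k$, let $p(c,u)$ be the probability that, on the blank type, $c$ completes a report
beginning with $1u$ within $N^K$ steps. At most $64n^d$ pairs have $p(c,u)\ge1/64$. So there is a
threshold $\kappa\in(1/64,1/32)$, with a description of $O(\log n)$ bits, at distance
$\Omega(n^{-d})$ from every $p(c,u)$. Define
\[
f(u)=1\quad\text{if and only if}\quad p(c,u)<\kappa\text{ for all }c.
\]
A machine with $\kappa$ hardwired computes $f$ with error at most $1/3$, by going through the
snapshots and estimating each $p(c,u)$ by sampling. It uses memory $O(k)$ and time $2^{O(k)}$.

The function $f$ has at most $64n^d\le2^k/32$ zeros. If it had a circuit of size $n^2$, we could
take $T(x)=f(x_1\cdots x_k)$. Then \eqref{eq:hit} would give $c$ and $u$ with $f(u)=1$ and
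$p(c,u)\ge1/32>\kappa$, a contradiction. Thus (b) holds with $\delta=1/(d+1)$.
\end{proof}

Statement (b) follows from the standard assumption mentioned after (H). It also implies
$\mathrm P=\mathrm{BPP}$. The acceptance probability of the machine in (b) can be computed
deterministically in time $2^{O(k)}$. Making its description part of the input, we obtain a
language in $\mathrm{DTIME}(2^{O(k)})$ that needs exponential-size circuits at all large lengths,
and \citet{IW} show that this yields $\mathrm P=\mathrm{BPP}$.

\section{Conclusion}\label{sec:conc}

When players pay for memory, a mediator can gain by asking a question whose answer it has already
heard. Up to a factor of $2$ in the price and an error equal to the price of logarithmically many
bits, one repetition accounts for everything that an indirect mediator can achieve. Several
questions remain.
\begin{itemize}
\item What is the best constant in Theorem~\ref{thm:twice}? Under (H), it is greater than $1$ and
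at most $2$. We do not know whether a fixed number of reports brings it down to $1$.
\item In record games, the players' records are independent given their labels. With correlated
records, a mediator can check one story against another, but may be unable to tell who lied. What
replaces \eqref{eq:ic}?
\item We charge for the memory that a machine has. The framework of \citet{HP} also allows charging
for the memory used in a particular run, or for time. A mediator could then impose costs on some
claims and not on others, and the canonical mediator may be different.
\end{itemize}

\end{document}
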